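# A Short Proof of the Two-Step Guarantee for Non-Discriminatory Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woodworth, Gunasekar, Ohannessian and Srebro showed that constrained empirical risk minimization, followed by a correction on fresh data, competes with the best "equalized odds" predictor in a class while achieving a level of discrimination that does not depend on the class. We give a short proof of this theorem, with the same procedure and the same rates. An explicit correction, applied to the second sample instead of the population, reduces the analysis to one chain of inequalities. The proof also shows that the second step needs no slack in its constraint.

## 1 Introduction

A classifier used to make decisions about people may be accurate overall and still concentrate its mistakes on one protected group. We consider predicting a label $Y\in\{0,1\}$ from features $X\in\mathcal X$ and a protected attribute $A\in\{0,1\}$, under the following requirement of Hardt, Price and Srebro [2].

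**Definition 1 (Equalized odds).** A predictor, which may use randomness, is *non-discriminatory* if the two groups have the same false positive rate and the same false negative rate.

Woodworth et al. [9] asked how well this requirement can be met from $n$ samples. Their procedure trains a constrained classifier on half of the data and corrects it on the other half. Their main statistical result [9, Theorem 1] is that the VC dimension of the hypothesis class enters the bound on the excess loss, but not the bound on discrimination.

The original proof rests on five lemmas [9, Lemmas 2–6] and treats the two steps as separate learning problems. For the second step, it introduces the best correction that is non-discriminatory on the population. It bounds the loss of this correction geometrically, and then shows that the correction is likely to satisfy the empirical constraint. Mozannar, Ohannessian and Srebro [7] follow the same route in their extension to privatized attributes, and quote the geometric lemma from [9]. Cotter et al. [1] also use two samples to make constraints generalize, but analyze different algorithms.

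We compare instead with a correction that is exactly non-discriminatory *on the second sample*. It is automatically feasible, so the population optimum and the argument for its feasibility both disappear, along with the lower bound on the second tolerance. The correction has a closed form, which replaces the geometry and covers a case that the original argument omits. What remains is one uniform convergence statement. It follows from the Chernoff bound and the classical VC inequality, both of which [9] also uses.

Section 2 fixes notation. Section 3 states the theorem and its two lemmas, and says which ingredients come from earlier work. Appendix A contains the complete proofs.

## 2 Loss and Discrimination of Binary Predictors

We identify a randomized predictor with the function $f:\mathcal X\times\{0,1\}\to[0,1]$ that gives its probability of predicting $1$. We call $f$ *binary* if it takes values in $\{0,1\}$; it is free to ignore $A$. The four events $\{Y=y,A=a\}$ are called *cells*. The 0-1 loss, the error rates in the cells, and the discrimination of $f$ are
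$$
\mathcal L(f)=\mathbb E\,|f(X,A)-Y|,\qquad
e_{ya}(f)=\mathbb E\big[\,|f(X,A)-Y|\ \big|\ Y=y,A=a\big],
$$
$$
\Gamma(f)=\max_{y}|e_{y0}(f)-e_{y1}(f)|.
$$
This $\Gamma$ is the measure used in [9], and $\Gamma(f)=0$ is Definition 1. A superscript $S$ means that a quantity is computed under the empirical distribution of a sample $S$.

**Definition 2 (Derived predictors [2]).** For a binary predictor $h$, let $\mathcal P(h)$ be the set of predictors $(x,a)\mapsto q(h(x,a),a)$ with $q:\{0,1\}^2\to[0,1]$.

Note that $h\in\mathcal P(h)$. Since $q$ ranges over the cube $[0,1]^4$, the set $\mathcal P(h)$ is the convex hull of at most $16$ binary predictors. These form a class of VC dimension at most $4$.

Throughout, $\mathcal H$ is a class of binary predictors of VC dimension $d<\infty$, and
$$p=\min_{y,a}\mathbb P(Y=y,A=a)>0.$$
Logarithms are natural, and we adopt the usual measurability conventions of VC theory.

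## 3 Learning Non-discriminatory Predictors in Two Steps

### 3.1 The procedure

Split $n$ i.i.d. examples into samples $S_1$ and $S_2$ of size $n/2$, and fix tolerances $\alpha_n$ and $\tilde\alpha_n$.

**Step 1: Constrained training.** Using only $S_1$, choose
$$
\hat Y\in\arg\min\{\mathcal L^{S_1}(h):\ h\in\mathcal H,\ \Gamma^{S_1}(h)<\alpha_n\}.
$$

**Step 2: Correction on fresh data.** Output
$$
\tilde Y\in\arg\min\{\mathcal L^{S_2}(f):\ f\in\mathcal P(\hat Y),\ \Gamma^{S_2}(f)\le\tilde\alpha_n\}.
$$

If a cell is empty or a step is infeasible, that step returns an arbitrary element of its class. This event is counted in the failure probability below.

In [9] the constraint of Step 2 is strict, with $\tilde\alpha_n>0$. We write a weak inequality so that the minimum is attained. The proof applies unchanged to any minimizer of the strict version, because it compares $\tilde Y$ only with a predictor for which $\Gamma^{S_2}=0$.

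### 3.2 Statistical guarantees

**Theorem 1.** *There is an absolute constant $C$ with the following property. Take any class $\mathcal H$ and distribution as above, any non-discriminatory $Y^*\in\mathcal H$, and any $\delta\in(0,1/2)$. Suppose that*
$$
n\ge\frac{16\log(32/\delta)}{p},\qquad
\alpha_n>2\sqrt{\frac{2\log(64/\delta)}{np}},\qquad
\tilde\alpha_n\ge0 .
$$
*Then, with probability greater than $1-\delta$,*
$$
\mathcal L(\tilde Y)\le\mathcal L(Y^*)+\alpha_n+C\sqrt{\frac{d+\log(1/\delta)}{np}}
\qquad\text{and}\qquad
\Gamma(\tilde Y)\le\tilde\alpha_n+C\sqrt{\frac{\log(1/\delta)}{np}} .
$$

When $\alpha_n$ and $\tilde\alpha_n$ are of order $\sqrt{\log(1/\delta)/(np)}$, they are absorbed into the last terms, and we obtain Theorem 1 of [9]. With such tolerances and $\epsilon,\alpha\in(0,1]$, excess loss at most $\epsilon$ and discrimination at most $\alpha$ are therefore guaranteed once
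$$
n\ \ge\ \frac{C'}{p}\left(\frac{d+\log(1/\delta)}{\epsilon^2}+\frac{\log(1/\delta)}{\alpha^2}\right)
$$
for a suitable constant $C'$. For fixed $\delta$ and $d\geq1$, this is the sample size $(d/\epsilon^2+1/\alpha^2)/p$ given there, up to a constant.

The statement in [9] writes the tolerances in $\Theta$ notation. Our lower bound on $\alpha_n$ is the one imposed in its proof (Lemma 3, as restated in the appendix of [9]). That proof needs a similar lower bound on $\tilde\alpha_n$, whereas ours allows $\tilde\alpha_n=0$.

We use two lemmas. The first is deterministic, and says that discrimination can be removed at a cost of at most the same amount of loss.

**Lemma 1.** *Under any distribution that gives each cell positive mass, every binary predictor $h$ has a derived predictor $g\in\mathcal P(h)$ with*
$$\Gamma(g)=0\qquad\text{and}\qquad\mathcal L(g)\le\mathcal L(h)+\Gamma(h).$$

This inequality, and the idea of aiming for the worse group's error rates, are from [9, Lemma 4]. Mixing $h$ with constant predictions goes back to [2].

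The proof in [9] assumes that all four error rates are at most $1/2$, which cannot always be arranged. For example, let $(e_{00},e_{10})=(0.1,0.8)$ and $(e_{01},e_{11})=(0.3,0.6)$. Negating $h$ within a group does not restore the assumption. Moreover, the worse rates $(0.3,0.8)$ are unattainable in group $0$, where they would require $q(1,0)=-0.6$. Our construction makes no assumption on the rates, so it can be applied to any empirical distribution with nonempty cells.

The second lemma passes between a sample and the population. With $K$ the absolute constant in the VC inequality (Appendix A.2), put
$$
r_k=2K\sqrt{\frac{k}{np}}+\sqrt{\frac{2\log(64/\delta)}{np}} .
$$

**Lemma 2.** *Let $\mathcal F$ be a nonempty class of binary predictors of VC dimension at most $k$. Let $S$ consist of $n/2$ i.i.d. examples, where $np\ge16\log(32/\delta)$. With probability at least $1-9\delta/32$, the sample meets every cell, and every $f$ in the convex hull of $\mathcal F$ satisfies*
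$$
|\mathcal L^S(f)-\mathcal L(f)|\le r_k\qquad\text{and}\qquad|\Gamma^S(f)-\Gamma(f)|\le2r_k .
$$

The proof conditions on cell membership, as does that of [9, Lemma 2]. The description of $\mathcal P(h)$ by sixteen vertices is also used in [9].

The lemmas fit together through the single quantity $\mathcal L+\Gamma$, evaluated at $\hat Y$. Step 1 makes it small on $S_1$. Lemma 2 carries it to the population and then to $S_2$. There, by Lemma 1, it bounds the optimal value of Step 2. Appendix A.3 writes out this chain.

## 4 Conclusion

The two-step guarantee follows from uniform convergence and one explicit correction. Making that correction on the second sample removes the need to compare Step 2 with a population optimum. It also clarifies the roles of the two tolerances. The first keeps $Y^*$ feasible despite sampling noise. The second can be zero, so the exact correction of Hardt et al. [2], run on $S_2$, already achieves the rates of [9].

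## A Deferred Proofs from Section 3

### A.1 Proof of Lemma 1

Write $e_{ya}=e_{ya}(h)$ and $w_y=\max_a e_{ya}$, so that $w_y\le e_{ya}+\Gamma(h)$. The loss of a predictor is the average of its four error rates, weighted by the cell masses. It therefore suffices to find $g\in\mathcal P(h)$ with $e_{y0}(g)=e_{y1}(g)\le w_y$ for both $y$.

If $w_0+w_1\ge1$, take the constant $g\equiv w_0$. In both groups its error rates are $w_0$ and $1-w_0\le w_1$.

Otherwise, let
$$
\lambda_a=\frac{1-w_0-w_1}{1-e_{0a}-e_{1a}}\in(0,1].
$$
In group $a$, let $g$

- follow $h$ with probability $\lambda_a$;
- predict $1$ with probability $w_0-\lambda_ae_{0a}$;
- predict $0$ with probability $w_1-\lambda_ae_{1a}$.

These numbers are nonnegative because $\lambda_a\le1$, and they sum to one by the choice of $\lambda_a$. Thus $g\in\mathcal P(h)$, and
$$
e_{ya}(g)=\lambda_ae_{ya}+(w_y-\lambda_ae_{ya})=w_y. \qquad\blacksquare
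$$

### A.2 Proof of Lemma 2

We use two textbook inequalities.

**Chernoff bound** [5, Theorem 4.5]. A binomial variable with mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.

**VC inequality.** There is an absolute constant $K$ such that the following holds. Let $\mathcal G$ be a nonempty class of $\{0,1\}$-valued functions of VC dimension at most $k$, let $Z_1,\dots,Z_m$ be i.i.d., and let $\eta\in(0,1)$. With probability at least $1-\eta$,
$$
\sup_{\phi\in\mathcal G}\Big|\frac1m\sum_{i=1}^m\phi(Z_i)-\mathbb E\phi(Z_1)\Big|\le K\sqrt{\frac km}+\sqrt{\frac{\log(2/\eta)}{2m}}. \tag{1}
$$
For $k\ge1$, this is the bound $K\sqrt{k/m}$ on the expected supremum ([8, Theorem 8.3.23]; see also [6]) combined with the bounded differences inequality [4]. For $k=0$, the class has one element and (1) is Hoeffding's inequality [3].

*Proof of the lemma.* Let $\mathcal G$ consist of the functions $(x,a,y)\mapsto|h(x,a)-y|$ for $h\in\mathcal F$. On any list of points, the patterns of $\mathcal G$ are those of $\mathcal F$ with fixed coordinates flipped, so $\mathcal G$ has VC dimension at most $k$. Take $\eta=\delta/32$. The right side of (1) is then at most $r_k$ whenever $m\ge np/4$.

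Each cell count is binomial with mean at least $np/2$, so it falls below $np/4$ with probability at most $e^{-np/16}\le\eta$. Given which examples lie in a cell, those examples are i.i.d. from the distribution conditioned on that cell. Apply (1) conditionally to each cell with at least $np/4$ examples, and unconditionally to the whole sample. Outside an event of probability at most $(4+4+1)\eta$, every cell is nonempty and
$$
|\mathcal L^S(f)-\mathcal L(f)|\le r_k,\qquad|e^S_{ya}(f)-e_{ya}(f)|\le r_k\qquad\text{for all }f\in\mathcal F\text{ and all }y,a.
$$
The differences inside the absolute values are affine in $f$, so the bounds extend to the convex hull. Finally, moving each error rate by at most $r_k$ moves $\Gamma$ by at most $2r_k$. $\blacksquare$

### A.3 Proof of Theorem 1

Apply Lemma 2 three times:

- (i) to $\{Y^*\}$ on $S_1$, with $k=0$;
- (ii) to $\mathcal H$ on $S_1$, with $k=d$;
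- (iii) to the binary members of $\mathcal P(\hat Y)$ on $S_2$, with $k=4$.

In (iii) we condition on $S_1$, which fixes $\hat Y$ and leaves $S_2$ i.i.d. The conclusion then covers all of $\mathcal P(\hat Y)$, including $\hat Y$ and $\tilde Y$. The three conclusions hold together with probability at least $1-27\delta/32>1-\delta$. Assume that they do.

By (i), $\Gamma^{S_1}(Y^*)\le2r_0<\alpha_n$, so $Y^*$ is feasible in Step 1. Lemma 1, applied to $\hat Y$ under the empirical distribution of $S_2$, gives a feasible point of Step 2 whose empirical loss is at most $\mathcal L^{S_2}(\hat Y)+\Gamma^{S_2}(\hat Y)$. Hence
$$
\begin{aligned}
\mathcal L(\tilde Y)
&\le\mathcal L^{S_2}(\tilde Y)+r_4&&\text{by (iii)}\\
&\le\mathcal L^{S_2}(\hat Y)+\Gamma^{S_2}(\hat Y)+r_4&&\text{by the choice of }\tilde Y\\
&\le\mathcal L(\hat Y)+\Gamma(\hat Y)+4r_4&&\text{by (iii)}\\
&\le\mathcal L^{S_1}(\hat Y)+\Gamma^{S_1}(\hat Y)+3r_d+4r_4&&\text{by (ii)}\\
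&\le\mathcal L^{S_1}(Y^*)+\alpha_n+3r_d+4r_4&&\text{by the choice of }\hat Y\\
&\le\mathcal L(Y^*)+\alpha_n+r_0+3r_d+4r_4&&\text{by (i).}
\end{aligned}
$$
Also, by (iii) and the constraint of Step 2,
$$
\Gamma(\tilde Y)\le\Gamma^{S_2}(\tilde Y)+2r_4\le\tilde\alpha_n+2r_4 .
$$
Since $\log(1/\delta)>\log2$, we have $r_0\le r_4=O\big(\sqrt{\log(1/\delta)/(np)}\big)$ and $r_d=O\big(\sqrt{(d+\log(1/\delta))/(np)}\big)$, with absolute constants. Both bounds follow. $\blacksquare$
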